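# A Short Proof that Invariant $k$-NN Approximates the Bayes Classifier under Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Mislabeled training samples are often detected by comparing each label with the vote of its $k$ nearest neighbors ($k$-NN). Shubham et al. (2026) state that, under orthogonal or permutation symmetry, an invariant representation keeps this vote close to the Bayes classifier in high dimension. Their argument imports a risk bound that rests on uniform convergence theory. We prove that bound and its consequences by examining the vote at a single query point, using only the inequalities of Markov and Hoeffding and a packing estimate. The proof needs no restriction on $k$, which also closes a gap in the original treatment of permutations. Finally, for densities that are bounded on the unit cube, we show that the same argument gives a guarantee that does not depend on the dimension at all.

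## 1 Introduction

When labels are unreliable, it can pay to train on only part of a dataset. The *cutstats* method (Muhlenbach et al., 2004; Lang et al., 2022) keeps the samples whose labels agree with those of their neighbors. Its success therefore depends on the accuracy of $k$-NN on corrupted data.

Bahri et al. (2020) bound the excess risk of $k$-NN on such data when $k$ lies in a certain range. Shubham et al. (2026) observe that this range becomes empty as the dimension grows. Their main result, Propositions 3.6 and 3.7, is that the guarantee returns when neighbors are computed from $\|x\|$ for rotation-invariant labels, or from $\operatorname{sort}(x)$ for permutation-invariant labels.

The difficulty lies in the imported risk bound, which builds on estimates that hold at all query points at once (Jiang, 2019). The conclusion, however, concerns only an average over query points. We can therefore fix one query, bound the chance that its vote is atypical, and average. Chaudhuri and Dasgupta (2014) used this method for clean data. Corruption adds a single deterministic term to their estimate.

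Our contributions are the following:

- We give a short, self-contained proof of the risk bound. It holds for all $k$ and all corrupted sets simultaneously.
- We deduce the orthogonal and permutation results with the original rates and ranges of $k$. The permutation case needs no symmetry of the input density.
- As a supplement, we show that on the unit cube invariant $k$-NN needs a number of samples independent of the dimension, while $k$-NN on raw features can degrade to guessing.

Statements 3.2–3.7 carry the same numbers as their counterparts in Shubham et al. (2026).

## 2 Related Work

### 2.1 Handling Label Noise

Nearest neighbor rules under random label flips are analyzed by Reeve and Kabán (2019) and Cannings et al. (2020). We use the model of Bahri et al. (2020), in which the corrupted samples are arbitrary but spread out. Theirs is the only earlier proof of the risk bound that we know. The theory of Jiang (2019) behind it controls all $k$-NN radii through a VC inequality, and counts the possible neighbor sets through an arrangement of bisecting hyperplanes. These tools also yield guarantees that are uniform in the query, which we neither need nor recover.

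The closest antecedent of our proof is Theorem 1 of Chaudhuri and Dasgupta (2014). The two bad events in Lemma A.1 and the averaging over queries are theirs. The fact that $b$ inserted points displace at most $b$ neighbors underlies the poisoning certificates of Jia et al. (2022). We combine these ideas with a packing bound, which removes the restriction on $k$.

### 2.2 Classifier Performance and Group Invariance

Christie and Aston (2024) study symmetry in nonparametric regression. Chaimanowong and Zhu (2024) analyze sorting for kernel interpolation. They use the fact that sorting contracts distances, and they point out the narrow corners of the sorted cube. Both facts matter below. Sverdlov et al. (2026) compare covering numbers of canonical forms under permutations. The use of covers to analyze nearest neighbors, as in our supplementary result, goes back at least to Kulkarni and Posner (1995).

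## 3 Methods

### 3.1 Problem Definition

Let $(x,y)$ be a random pair in $\mathbb R^d\times\{0,1\}$, and let $\mathcal F:\mathbb R^d\to\mathbb R^m$ be a representation. We assume that the law $\mu$ of $z=\mathcal F(x)$ has a density and is carried by a set $\mathcal Z$, and that
$$\mathbb P(y=1\mid x)=\eta(\mathcal F(x))$$
for some function $\eta$. Such a function exists for $SO(d)$-invariant labels with $\mathcal F(x)=\|x\|$ and $d\ge2$, and for $S_d$-invariant labels with $\mathcal F=\operatorname{sort}$. In both cases the fibers of $\mathcal F$ are exactly the orbits.

Norms are Euclidean, balls $B(z,r)$ are open, and $v_m$ is the volume of the unit ball in $\mathbb R^m$.

**Assumption 3.1.** There are constants $L,C_\beta,c,r_0>0$, $\rho\in(0,1]$ and $\beta\ge0$ such that:

- **(a) Smoothness:** $|\eta(z)-\eta(z')|\le L\|z-z'\|^\rho$ for $z,z'\in\mathcal Z$.
- **(b) Tsybakov margin:** $\mu\{|\eta-\frac12|\le u\}\le C_\beta u^\beta$ for $u>0$.
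- **(c) Mass of balls:** $\mu(B(z,r))\ge c\,r^m$ for $z\in\mathcal Z$ and $0<r<r_0$.

The earlier papers assume that the density is at least $p_0$ on its support, and that the support fills a fraction $\omega$ of each small ball centered in it. This implies (c) with $c=\omega v_mp_0$.

The training set consists of $n\ge2$ independent clean samples and a finite set $\mathcal C$ of arbitrarily labeled points. The set $\mathcal C$ may be chosen after seeing the clean samples. Let $\Delta(\mathcal C)>0$ be the least distance between the representations of two members of $\mathcal C$, with $\Delta(\mathcal C)=\infty$ if $|\mathcal C|\le1$.

The *voters* at $z$ are the training samples whose representations are no farther from $z$ than the $k$-th nearest one. The classifier $\eta_k(z)$ returns their majority label, with ties going to $1$. The Bayes classifier is $\eta^*=\mathbf 1\{\eta\ge\frac12\}$. Their risks $R_X$ and $R^*$ on a fresh clean sample satisfy
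$$R_X-R^*=\int_{\{\eta_k\ne\eta^*\}}|2\eta-1|\,d\mu.\tag{1}$$

### 3.2 Methodology

At a fixed query, the average vote differs from $\eta(z)$ for three reasons: the clean labels are random, $\eta$ varies over the neighborhood, and some voters are corrupted. We bound the three effects separately. Only the first two involve probability, and neither of them involves $\mathcal C$, so one event serves every corrupted set.

The risk bound is proved in Appendix A.2, and its consequences for the two groups in Appendix A.3. We first recall why the accuracy of the vote matters.

### 3.3 Performance of the Selected Subset

Shubham et al. (2026) model *cutstats* as keeping a sample when its observed label $\hat y$ equals the vote $y^{\rm knn}$. They take these two labels to be independent given $y$. Write
$$\alpha=\mathbb P(y=0\mid\hat y=1),\qquad\gamma=\mathbb P(y=1\mid\hat y=0),\qquad\lambda_i=\mathbb P(y^{\rm knn}=i\mid y=i),$$
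and suppose $\alpha,\gamma<1$. We include their calculation for completeness.

**Proposition 3.2 (Performance of $k$-NN).** In this model, the noise rates among the kept samples are
$$\alpha_{\mathcal S}=\frac{\alpha(1-\lambda_0)}{\alpha(1-\lambda_0)+(1-\alpha)\lambda_1},\qquad\gamma_{\mathcal S}=\frac{\gamma(1-\lambda_1)}{\gamma(1-\lambda_1)+(1-\gamma)\lambda_0}.$$

**Corollary 3.3.** If the classes are balanced and $\mathbb P(y^{\rm knn}\ne y)\le\frac12$, then $\alpha_{\mathcal S}\le\alpha$ and $\gamma_{\mathcal S}\le\gamma$. Both rates tend to $0$ as $\lambda_0,\lambda_1\to1$.

### 3.4 Bayes Optimal Classifier and $k$-NN

For $\nu\in(0,1)$, put
$$\lambda=\sqrt{\frac{\log(n/\nu)}{k}}+\Big(\frac kn\Big)^{\rho/m},\qquad\Lambda=\lambda+\frac1{n\,\Delta(\mathcal C)^m}.$$

**Theorem 3.4.** Under Assumption 3.1, there are $K,K'$, depending only on $m$ and the constants of that assumption, with the following property. With probability at least $1-\nu$, for all $k\ge1$ and all $\mathcal C$,
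$$\mu\{\eta_k\ne\eta^*\}\le K\Lambda^\beta,\qquad R_X-R^*\le K'\Lambda^{\beta+1}.\tag{2}$$
In particular, let $K_l,K_u$ be *any* positive constants. On the same event, every $k$ in the range
$$K_l\log^2(1/\nu)\,n^{\rho/(\rho+m)}\le k\le K_u\,\Delta(\mathcal C)^m\,n\tag{3}$$
satisfies
$$\mu\{\eta_k\ne\eta^*\}\le K(1+2K_u)^\beta\lambda^\beta,\qquad R_X-R^*\le K'(1+2K_u)^{\beta+1}\lambda^{\beta+1}.\tag{4}$$

Theorem 3 of Bahri et al. (2020), quoted as Lemma 3.4 by Shubham et al. (2026), asserts bounds of the form (4) for *some* $K_l,K_u$. Our proof does not use the lower limit in (3).

To compare dimensions, let $\omega$ and $p_0$ refer to the raw inputs in $\mathbb R^d$. Shubham et al. take $K_u(d)=\omega v_dp_0$, and their proofs treat $\omega p_0$ as fixed while $d$ varies. We allow it to change by a factor between $1/M$ and $M$ from each dimension to the next. This includes the uniform law on $[0,1]^d$, where $\omega p_0=2^{-d}$.

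**Proposition 3.5 (High-dimensional $k$-NN).** Take $\mathcal F(x)=x$ and $K_u(d)=\omega v_dp_0$. Fix $n,\nu,\rho$ and $\Delta=\Delta(\mathcal C)<\infty$. Then $K_u(d)\Delta^dn$ decreases for $d>2\pi M^2\Delta^2$ and tends to $0$ super-exponentially. For all large $d$, no $k\ge1$ satisfies (3).

### 3.5 Orthogonal and Permutation Group

The next two statements are the main result of Shubham et al. (2026).

**Proposition 3.6 (Orthogonal group).** Let the labels be $SO(d)$-invariant and let $\mathcal F(x)=\|x\|$. Suppose that the resulting one-dimensional problem satisfies Assumption 3.1. Then, in every dimension $d$, with probability at least $1-\nu$, each $k$ satisfying (3) with $m=1$ satisfies (4) with $m=1$. The constants are those of the one-dimensional problem and have no further dependence on $d$.

The assumption on the one-dimensional problem is implicit in the original statement, where it defines $K_l(1)$ and $K_u(1)$.

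**Proposition 3.7 (Permutation group).** Let the labels be $S_d$-invariant and let $\mathcal F=\operatorname{sort}$. Suppose that $\eta$ satisfies Assumption 3.1(a,b), and that the raw inputs satisfy (c) with $c=\omega v_dp_0$. Take
$$K_u(d)=d!\,\omega v_dp_0.$$

1. In every dimension, with probability at least $1-\nu$, each $k$ satisfying (3) satisfies (4), with $m=d$.
2. For fixed $n,\nu,\rho,\Delta$, the upper limit $K_u(d)\Delta^dn$ increases for $d\ge M^2/\Delta^2$ and tends to infinity super-exponentially. If $K_l(d)$ grows at most exponentially, then (3) contains an integer for all large $d$.

This is the value of $K_u(d)$ used by Shubham et al., whose $K_l(d)$ grows linearly. Their monotonicity claims have to be read for large $d$, as stated here. Indeed, with $\omega p_0$ fixed, passing from $d=1$ to $d=2$ multiplies the upper limits in Propositions 3.5 and 3.7 by $\pi\Delta/2$ and $\pi\Delta$. Either factor can lie on either side of $1$.

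**A gap in the original proof.** That proof obtains the factor $d!$ by multiplying $p_0$ by $d!$ and leaving $\omega$ unchanged. But sorting can reduce $\omega$ by the same factor. For uniform inputs on $[0,1]^d$, a ball about the origin has the same mass before and after sorting, because $\|\operatorname{sort}(x)\|=\|x\|$. So the product $\omega p_0$ for the sorted law is still at most $2^{-d}$. We do not need this step, since Theorem 3.4 admits every $K_u$.

### 3.6 Guarantees Independent of the Dimension

Proposition 3.7, like its original, has constants that depend on $d$. Its rate also satisfies $\lambda\ge1/e$ once $d\ge\log n$. Moreover, Theorem 3.4 allows the range (3) to be widened for raw features too, at the cost of larger constants. Comparing ranges therefore does not by itself show that sorting helps. The following two results do show this. They are not needed for anything above.

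**Proposition 3.8 (Invariant features).** Given $\xi,\nu\in(0,1)$, $\rho\in(0,1]$ and $L,H,\Delta>0$, there are $k_0$ and $\kappa>0$ such that the following holds for every $d$. Let $x\in[0,1]^d$ have density at most $H$, let $\mathcal F$ be the norm or the sorting map, and let $\eta$ satisfy Assumption 3.1(a). If $k_0\le k\le\kappa n$, then with probability at least $1-\nu$,
$$R_X-R^*\le\xi\quad\text{for every }\mathcal C\text{ with }\Delta(\mathcal C)\ge\Delta.$$

**Proposition 3.9 (Raw features).** Let $x$ be uniform on $[0,1]^d$. There are label distributions, invariant under both groups, that satisfy Assumption 3.1(a) with $L=3$ and $\rho=1$ for the raw, norm and sorted features, and have the following property. For fixed $k\le n$ and $\mathcal C=\emptyset$, $k$-NN on raw features has $\mathbb ER_X\to\frac12$ as $d\to\infty$, whereas $R^*\to\frac14$.

## 4 Conclusion

The guarantees for invariant $k$-NN under label noise follow from an estimate at one query point. VC theory, the enumeration of neighbor sets, Stirling's formula and the density of the sorted vector are all unnecessary. The same estimate gives a sample size independent of the dimension on the cube. For sorting, our bound on that sample size is exponential in a power of $1/\xi$, and we have not tried to optimize it.

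## Appendix A: Theoretical Analysis

### A.1 Performance of $k$-NN

*Proof of Proposition 3.2 and Corollary 3.3.* Given $\hat y=1$, a sample is kept and mislabeled with probability $\alpha(1-\lambda_0)$. It is kept and correctly labeled with probability $(1-\alpha)\lambda_1$. Normalizing gives the formula for $\alpha_{\mathcal S}$, and hence its limit. The hypothesis of the corollary says that $\lambda_1\ge1-\lambda_0$. The denominator is then at least $1-\lambda_0$, so $\alpha_{\mathcal S}\le\alpha$. Exchange the classes to treat $\gamma_{\mathcal S}$. ∎

### A.2 Bayes Optimal Classifier and $k$-NN

We use the inequality of Hoeffding (1963): a sum of $k$ independent $\{0,1\}$-valued variables differs from its mean by more than $kt$ with probability at most $2e^{-2kt^2}$.

**Lemma A.1.** Suppose Assumption 3.1(a,b) holds. Fix $1\le k\le n$, $r,t>0$ and $\delta\in(0,1)$, and put
$$\theta=\mu\{z:\mu(B(z,r))<2k/n\},\qquad\zeta=\theta+3e^{-kt^2}/\delta.$$
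With probability at least $1-\delta$, the following holds for every $b$ and every $\mathcal C$ having at most $b$ members in each ball of radius $r$ in $\mathbb R^m$:
$$\mu\{\eta_k\ne\eta^*\}\le C_\beta\varepsilon^\beta+\zeta,\qquad R_X-R^*\le2C_\beta\varepsilon^{\beta+1}+\zeta,\qquad\text{where }\ \varepsilon=t+Lr^\rho+\frac bk.$$

*Proof.* By (b) and (1), it suffices to show that, outside a set of mass at most $\zeta$, every $z$ with $\eta_k(z)\ne\eta^*(z)$ satisfies $|\eta(z)-\frac12|\le\varepsilon$. This is automatic if $t\ge\frac12$, so assume $t<\frac12$.

Fix $z\in\mathcal Z$ with $\mu(B(z,r))\ge2k/n$. Let $(z_1,y_1),\dots,(z_k,y_k)$ be its $k$ nearest *clean* samples, and let $N$ count the clean samples in $B(z,r)$. Call $z$ *good* if the clean samples lie at distinct distances from it, and
$$N\ge k\qquad\text{and}\qquad\Big|\sum_{j=1}^k\big(y_j-\eta(z_j)\big)\Big|\le kt.$$
The distances are almost surely distinct, since $\mu$ has a density. Markov's inequality gives
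$$\mathbb P(N<k)\le2^k\,\mathbb E\,2^{-N}\le2^k(1-k/n)^n\le(2/e)^k\le e^{-k/4}\le e^{-kt^2}.$$
Hoeffding's inequality, applied conditionally on the clean features, handles the last condition. So $z$ fails to be good with probability at most $3e^{-kt^2}$.

Integrate this over $z$ and apply Markov's inequality. With probability at least $1-\delta$, all points outside a set of mass at most $\zeta$ are good. This event does not involve $\mathcal C$.

Now let $z$ be good and add $\mathcal C$. The distance to the $k$-th neighbor cannot increase. Hence all voters lie in $B(z,r)$, and the clean voters are among $z_1,\dots,z_k$. At most $b$ voters are corrupted. Since there are at least $k$ voters, at most $b$ of the $z_j$ have been displaced.

Each insertion or displacement changes $V=\sum_{\text{voters}}(\text{label}-\frac12)$ by $\frac12$. Together with goodness and (a), this gives
$$\big|V-k\big(\eta(z)-\tfrac12\big)\big|\le b+kt+kLr^\rho=k\varepsilon.$$
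If $|\eta(z)-\frac12|>\varepsilon$, then $V$ has the sign of $\eta(z)-\frac12$, and so $\eta_k(z)=\eta^*(z)$. ∎

*Proof of Theorem 3.4.* For each $k$, set
$$r=\Big(\frac{2k}{cn}\Big)^{1/m},\qquad t=\sqrt{\frac{(\beta+2)\log(n/\nu)}k},\qquad\delta=\frac\nu n.$$
If $r\ge r_0$, then $\Lambda\ge(c/2)^{\rho/m}r_0^\rho$. In this case (2) holds for large enough $K,K'$, because its left sides are at most $1$.

If $r<r_0$, then (c) gives $\theta=0$ and $2k/n\le1$. There are fewer than $n$ such $k$, so with probability at least $1-\nu$ the conclusion of Lemma A.1 holds for all of them. Since $\Lambda\ge(k/n)^{\rho/m}\ge1/n$,
$$\zeta=3(\nu/n)^{\beta+1}\le3\min\{\Lambda^\beta,\Lambda^{\beta+1}\}.$$

Write $\Delta=\Delta(\mathcal C)$. The balls of radius $\Delta/2$ about the corrupted points of $B(z,r)$ are disjoint and lie in $B(z,r+\Delta/2)$. Comparing volumes, we may take $b=(1+2r/\Delta)^m$, which is also valid for $\Delta=\infty$. Thus
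$$\frac bk\le\frac{3^m}k\Big(1+\frac{r^m}{\Delta^m}\Big)=3^m\Big(\frac1k+\frac2{cn\Delta^m}\Big).$$
As $n\ge2$, we have $1/k\le2\lambda$. Therefore $\varepsilon\le A\Lambda$, where
$$A=\sqrt{\beta+2}+L(2/c)^{\rho/m}+2\cdot3^m(1+1/c).$$
Lemma A.1 now gives (2) whenever $K\ge C_\beta A^\beta+3$ and $K'\ge2C_\beta A^{\beta+1}+3$.

Finally, the upper limit in (3) gives $1/(n\Delta^m)\le K_u/k\le2K_u\lambda$. So $\Lambda\le(1+2K_u)\lambda$, which proves (4). ∎

### A.3 Impossibility Condition and Group Analysis

Slicing the unit ball gives the standard recurrence
$$\frac{v_{d+1}}{v_d}=\int_{-1}^1(1-u^2)^{d/2}\,du.$$
The integrand lies between $1-du^2$ and $e^{-du^2/2}$. Integrating the first bound over $|u|\le1/\sqrt d$ and the second over $\mathbb R$ yields
$$\frac1{\sqrt d}\le\frac{v_{d+1}}{v_d}\le\sqrt{\frac{2\pi}d}.\tag{5}$$

*Proof of Proposition 3.5.* By (5), passing from $d$ to $d+1$ multiplies the upper limit by at most $M\Delta\sqrt{2\pi/d}$. This factor is below $1$ for $d>2\pi M^2\Delta^2$ and tends to $0$. So the upper limit decays super-exponentially and is eventually below $1$. ∎

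*Proof of Proposition 3.6.* Apply Theorem 3.4 to $z=\|x\|$, with $m=1$. ∎

*Proof of Proposition 3.7.* By the rearrangement inequality, $\|\operatorname{sort}(x)-\operatorname{sort}(x')\|\le\|x-x'\|$. Sorting thus maps $B(x,r)$ into $B(\operatorname{sort}(x),r)$, so the sorted law inherits (c). Theorem 3.4 with the stated $K_u(d)$ proves part 1.

By (5), passing from $d$ to $d+1$ multiplies the upper limit by at least
$$\frac{(d+1)\Delta}{M\sqrt d}>\frac{\Delta\sqrt d}M.$$
This gives the stated monotonicity and super-exponential growth. The lower limit is at most $K_l(d)\log^2(1/\nu)\,n$, so the length of the range tends to infinity. This proves part 2. ∎

### A.4 Guarantees Independent of the Dimension

**Lemma A.2.** Given $H,r,\sigma>0$, there is an integer $J$ with the following property. For every $d$, every density on $[0,1]^d$ bounded by $H$, and $\mathcal F$ either the norm or the sorting map, some $J$ balls of radius $r/2$ have a union of $\mu$-mass at least $1-\sigma$.

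*Proof.* First let $x$ be uniform, and fix an integer $q\ge1$. We find a translate $W$ of $\mathcal F(x)$ and an orthogonal projection $\Pi$ of rank at most $q$ such that
$$\mathbb E\|W\|^2\le1,\qquad\mathbb E\|W-\Pi W\|^2\le1/q.\tag{6}$$

For the norm, take $W=\|x\|-\sqrt{d/3}$ and let $\Pi$ be the identity. Since $\|x\|^2$ has mean $d/3$ and variance $4d/45$,
$$\mathbb EW^2\le\frac{\mathbb E(\|x\|^2-d/3)^2}{d/3}=\frac4{15}.$$

For sorting, take $W_j=x_{(j)}-j/(d+1)$, and set $x_{(0)}=W_0=0$. For $0\le i<j\le d$, the difference $x_{(j)}-x_{(i)}$ of uniform order statistics has law $\mathrm{Beta}(j-i,\,d+1-j+i)$ (David and Nagaraja, 2003). Hence
$$\mathbb E(W_j-W_i)^2=\frac{(j-i)(d+1-j+i)}{(d+1)^2(d+2)}\le\frac{j-i}{d^2}.$$
Taking $i=0$ and summing over $j$ gives the first bound in (6).

For the second, divide the indices into the blocks $\{j:(l-1)d/q<j\le ld/q\}$, for $1\le l\le q$. Let $\Pi$ project onto the vectors that are constant on each block. Replacing each $W_j$ by the first entry of its block has total expected squared error at most $d\cdot(d/q)/d^2=1/q$. The projection does at least as well.

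Now let the density be at most $H$. By (6) and Markov's inequality, we have $\|\Pi W\|\le T$ and $\|W-\Pi W\|<r/4$, except with probability at most
$$H\Big(\frac1{T^2}+\frac{16}{qr^2}\Big).$$
Choose $T$ and $q$ to make this at most $\sigma$. The closed ball of radius $T$ in the range of $\Pi$ has an $(r/4)$-net whose size is bounded in terms of $T,q,r$ alone. The balls of radius $r/2$ about the net points, translated back, are as required. ∎

*Proof of Proposition 3.8.* Choose $r\le\Delta/2$ with $Lr^\rho\le\xi/12$. An open ball of radius $r$ contains at most one corrupted point, so we may take $b=1$.

Apply Lemma A.2 with $\sigma=\xi/6$, and put $\kappa=\xi/(12J)$. If $z$ lies in one of the $J$ balls, then $B(z,r)$ contains that ball. The balls of mass below $2k/n$ carry total mass at most $2Jk/n$. Hence, for $k\le\kappa n$,
$$\theta\le\sigma+2Jk/n\le\xi/3.$$

Take $t=\xi/12$ and $\delta=\nu$. Choose $k_0\ge12/\xi$ with $3e^{-k_0t^2}/\nu\le\xi/6$. For $k_0\le k\le\kappa n$ we then have $\varepsilon\le\xi/4$ and $\zeta\le\xi/2$. Condition (b) always holds with $\beta=0$ and $C_\beta=1$, so Lemma A.1 gives $R_X-R^*\le2\varepsilon+\zeta\le\xi$. ∎

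*Proof of Proposition 3.9.* Let $\Phi$ be the standard normal distribution function, and set
$$S(x)=\frac{\|x\|^2-d/3}{\sqrt{4d/45}},\qquad\mathbb P(y=1\mid x)=\Phi(S(x)).$$
As a function of $\|x\|\in[0,\sqrt d]$, this probability has derivative at most $\sqrt{45/(2\pi)}<3$. Since $\|x\|=\|\operatorname{sort}(x)\|$, it is $3$-Lipschitz in all three representations.

Let $x$ be the query and $x_1,\dots,x_n$ the training inputs. Subtract $\frac12$ from each coordinate to obtain $u,u_1,\dots,u_n$. The raw distances $\|x-x_i\|$ are in the same order as the numbers
$$D_i=\frac{\|u_i\|^2-d/12-2\langle u,u_i\rangle}{\sqrt d}.$$
The vector $\big(S(x),S(x_1),\dots,S(x_n),D_1,\dots,D_n\big)$ is $d^{-1/2}$ times a sum of $d$ independent copies of one bounded, centered vector. Every entry after the first has conditional mean zero given $x$, and so is uncorrelated with the first.

By the central limit theorem, the vector converges in law to a Gaussian vector whose first entry is standard normal and independent of the rest. The limiting $D_i$ are almost surely distinct, because their differences have positive variance.

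Generate the labels by comparing the values $\Phi(S(\cdot))$ with independent uniform variables. The indicator of a $k$-NN error is a function of these variables and the vector above. It is almost surely continuous under the limit law. In the limit, the query's label is a fair coin independent of the prediction, so $\mathbb ER_X\to\frac12$.

Finally, $\Phi(S(x))$ converges in law to a uniform variable $U$ on $[0,1]$. Therefore $R^*\to\mathbb E\min(U,1-U)=\frac14$. ∎
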